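\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emax}{e_{\max}}
\DeclareMathOperator{\rn}{rn}

\title{A Deterministic Rounding Rule with Probabilistic Error Bounds\\
for Sequential Summation in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic error analysis predicts an error of order $\sqrt n\,u\|x\|_1$ for the
sequential sum of $n$ floating point numbers with unit roundoff $u$. The prediction is
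justified for stochastic rounding, but under each IEEE rounding mode it fails for some
constant vectors. We construct a deterministic addition that satisfies a bound of this kind
with no model for the roundoff errors. It is an explicit function of its two operands, keeps
no state, and returns a floating point neighbor of the exact sum. For every vector with
$4nu\le1$, all but a fraction $\delta$ of the $n!$ summation orders give an error of at most
\[
 Cu\|x\|_1\sqrt{n(1+\kappa)\ln\tfrac1{u\delta}},
 \qquad \kappa=u\|x\|_1\sum_{x_i\ne0}\frac1{|x_i|},
\]
where $C$ is an absolute constant. The same bound holds for independent, identically
distributed data from any distribution. For summands of comparable magnitude, $\kappa$ stays
bounded while $n=O(u^{-1/2})$.

With a suitable fixed table of offsets, whose existence we prove, the same addition also
avoids stagnation. For independent data rounded from densities of bounded variation on
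$[-1,1]$, the error is $O(n^{3/2}u)$ with high probability for $n$ up to order $u^{-2}$, both
up to logarithmic factors. Finally, we show that no deterministic addition that returns a
neighbor of the exact sum can dispense with the random order, the factor $\sqrt n$, or a
restriction on very small summands.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65G50, 65Y04, 60G42, 60G50

\section{Introduction}

\paragraph{Background}
Let $z_n$ be the sum of floating point numbers $x_1,\dots,x_n$, and let $\hat z_n$ be the
result of accumulating them one at a time. In the worst case the error is of order
$nu\|x\|_1$ \cite[Chapter 4]{Higham2002}. Rhyne \cite{Rhyne} treats the roundoff errors as
independent random variables with mean zero. To first order in $u$, his bounds give
\begin{equation}\label{eq:model}
 |\hat z_n-z_n|\le u\|x\|_1\sqrt{2n\ln(2/\delta)}
\end{equation}
with probability at least $1-\delta$. He points out that actual roundoff errors are not
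random, and he finds that his bound fails for uniformly distributed data in half precision.
He asks whether the precision or the bound is at fault.

More precision does not remove the difficulty. If the data lie in $[0,1]$, a sum computed with
rounding to nearest never exceeds $1/u$. This is called stagnation. The bound can also fail
much earlier. While the running sum stays between two consecutive powers of two, the error in
adding $x_k$ depends, apart from ties, on $x_k$ alone. Equal summands then commit equal
errors, and shuffling the data does not help.

We therefore ask a more basic question. \emph{Is there any deterministic arithmetic in which a
bound like \eqref{eq:model} is a theorem, if the only randomness is the order of the data?}
Such an arithmetic has no random bits, no counter and no record of earlier errors. It must
make the errors cancel by looking at two operands.

\paragraph{Other Work}
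Bounds of the form \eqref{eq:model} for independent or mean independent errors are due to
Higham and Mary \cite{HM2019,HM2020}, Ipsen and Zhou \cite{IZ}, and Hallman and Ipsen
\cite{HI}. Bhola and Duraisamy \cite{BD} extend the model to biased errors. Kahan
\cite{Kahan} criticizes such models, and \cite{HM2019} contains examples in which they fail,
including constant vectors. Stagnation is analyzed in \cite{MW}. For rounding to nearest
itself, the distribution of an error is derived from an input density in \cite{DSC}, and an
exact recurrence for the mean square error of sums with random signs is given in \cite{JFA}.

The closest rigorous result is that of Connolly, Higham and Mary \cite{CHM}. They show that
stochastic rounding produces mean independent errors. The resulting bounds hold for every
vector in every order, but each operation consumes fresh random bits. The dither rounding of
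Wu \cite{Wu} replaces part of this randomness by an operation counter. Several hardware
designs take random-looking bits from the data instead, which makes the results reproducible.
El Arar, Fasi, Filip and Mikaitis describe these designs and list their study as future work
\cite[Sections 6 and 8]{Survey}. We know of no earlier square-root bound for a deterministic,
stateless addition that allows the data to have an arbitrary distribution of significands.

Three of our ingredients are borrowed. Evenly spaced corrections go back at least to Bresenham
\cite{Bresenham}. The potential function in Lemma~\ref{lem:transfer} is the one used to prove
the maximal ergodic theorem \cite{Garsia}. Splitting a sum into a forward and a backward
martingale is an idea of Lyons and Zheng \cite{LZ}; see \cite{NPSS} for a version for
reversible Markov chains.

\paragraph{Contributions}
We define \emph{window addition}, which uses the quotient of its operands in place of a
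counter. It is not an IEEE operation. We prove the following.
\begin{enumerate}
\item If $4nu\le1$, it sums constant vectors with relative error $O(u+n^2u^2)$
(Theorem~\ref{thm:constant}).
\item If $4nu\le1$, it satisfies the bound in the abstract for every vector in random order
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This is the main result. When
$\kappa\le1$ and $\delta\le u$, the bound is \eqref{eq:model} up to a constant factor. The
data need no smoothness or symmetry, and may contain repeated values.
\item For most choices of its fixed table, it sums independent data rounded from densities of
bounded variation on $[-1,1]$ with a square-root bound far beyond $n=1/u$
(Theorem~\ref{thm:density}). This covers the distribution for which the experiment in
\cite{Rhyne} fails.
\end{enumerate}
The main step is Lemma~\ref{lem:transfer}, which may be useful elsewhere. It shows that errors
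which cancel when each summand is repeated on its own also cancel, up to a square root, when
different summands are interleaved at random. Theorem~\ref{thm:lower} gives lower bounds for
deterministic additions in general.

\section{Floating Point Arithmetic}\label{sec:fpa}

We use binary numbers with $p\ge2$ significant bits and assume no overflow or underflow. Thus
$u=2^{-p}$ and
\[
 \F=\{0\}\cup\{\pm m2^e:\ m,e\in\Z,\ 2^{p-1}\le m<2^p\}.
\]
The integer $m$ is the \emph{significand}. A \emph{binade} is a set $\pm[2^e,2^{e+1})$. The
elements of $\F$ in its closure are the multiples of its \emph{spacing} $2u2^e$ that lie there.

A function $\oplus:\F\times\F\to\F$ is a \emph{faithful addition} if it returns $a+b$ whenever
$a+b\in\F$, and one of the two neighbors of $a+b$ in $\F$ otherwise. Its error satisfies
\begin{equation}\label{eq:faithful}
 \eps(a,b):=(a\oplus b)-(a+b),\qquad |\eps(a,b)|\le2u|a+b|.
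\end{equation}
This is the same bound as for directed or stochastic rounding.

Let $\varphi=(1+\sqrt5)/2$, and let $\{y\}$ be the fractional part of $y$. For $0<d\le1/2$, set
\begin{equation}\label{eq:windows}
 c_i=\lfloor i/d\rfloor+\{i\varphi\},\qquad W_d=\bigcup_{i\in\Z}\,[c_i,c_i+1).
\end{equation}
We call the intervals $[c_i,c_i+1)$ \emph{windows}. They are disjoint, because the integer
parts of consecutive $c_i$ differ by at least two.

An \emph{offset table} $\gamma$ assigns an integer in $[0,2^p)$ to each significand, and
$\gamma(b)$ denotes the entry for the significand of $b$. The table is fixed once and for all.
It matters only in Theorem~\ref{thm:density}. All other results about window addition hold for
every table, including $\gamma=0$.

\begin{define}[Window addition]\label{def:add}
If $a+b\in\F$, then $a\oplus b=a+b$. Otherwise name the operands so that $|a|>|b|>0$, and let
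$g$ be the spacing of the binade that contains $a+b$. Let $y_{\rm near}$ be the closer neighbor
of $a+b$, or in a tie the neighbor of smaller magnitude, and let $y_{\rm far}$ be the other
one. With $d=|a+b-y_{\rm near}|/g$, set
\[
 a\oplus b=\begin{cases}
 y_{\rm far}&\text{if } |a/b|+\gamma(b)\in W_d,\\
 y_{\rm near}&\text{otherwise.}
 \end{cases}
\]
\end{define}

Window addition is faithful and commutative, and it commutes with negation and with scaling by
powers of two. The membership test involves at most two windows and can be decided exactly in
integer arithmetic. When $a+b\notin\F$,
\begin{equation}\label{eq:errorform}
 \eps(a,b)=\pm g\Big(\mathbf 1\big[\,|a/b|+\gamma(b)\in W_d\,\big]-d\Big),
\end{equation}
where the sign is that of $y_{\rm far}-y_{\rm near}$.

For an example, take $p=4$ and $\gamma=0$, and add $2.5$ four times to $16$. Here $g=2$ and
$d=1/4$. Rounding to nearest gives $18,20,22,24$. The quotients are $6.4$, $7.2$, $8$ and $8.8$,
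and only the last lies in a window, the one that starts at $c_2\approx8.24$. Window addition
therefore gives $18,20,22,26$, and the final value is exact.

\section{Deterministic Bounds}\label{sec:det}

Table~\ref{tab:sums} fixes the notation. From here through Section~\ref{sec:prob}, $\oplus$
is window addition. The letter $C$ denotes an absolute constant, which may differ from one
statement to the next.

\begin{table}[ht]
\centering
\caption{Partial sums and their errors, for $1\le k\le n$.}\label{tab:sums}
\medskip
\begin{tabular}{|l|l|}
\hline
\textbf{Quantity}&\textbf{Definition}\\ \hline
Exact partial sum&$z_0=0$,\quad $z_k=z_{k-1}+x_k$\\
Computed partial sum&$\hat z_0=0$,\quad $\hat z_k=\hat z_{k-1}\oplus x_k$\\
Error of step $k$&$\eps_k=\eps(\hat z_{k-1},x_k)$, so that
 $\hat z_k-z_k=\eps_1+\dots+\eps_k$\\
Largest error&$\emax=\max_{k\le n}|\hat z_k-z_k|$\\ \hline
\end{tabular}
\end{table}

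\paragraph{Assumptions}
The summands belong to $\F$. If $4nu\le1$ and $\max_k|z_k|\le M$, then
\begin{equation}\label{eq:apriori}
 |\hat z_{k-1}+x_k|\le2M\quad\text{and}\quad|\eps_k|\le4uM,\qquad 1\le k\le n.
\end{equation}
This follows from \eqref{eq:faithful} by induction, since the earlier errors add up to at most
$4nuM\le M$.

We first count visits to the windows. Their unit length makes the count accurate along a
progression with step one. The shifts $\{i\varphi\}$ keep it accurate when the progression is
perturbed.

\begin{lemma}\label{lem:count}
Let $0<d\le1/2$, $0\le\eta\le1/9$ and $t\in\R$. If $|t_j-(t+j)|\le\eta$ for $0\le j<m$, then
\[
 \big|\#\{j:t_j\in W_d\}-md\,\big|\le6+6m\eta.
\]
\end{lemma}

\begin{proof}
Suppose first that $t_j=t+j$. Window $i$ contains exactly one point $q_i$ of $t+\Z$. Since
$|c_i-i/d|<1$, we have $i/d-1<q_i<i/d+2$. For $q_i$ to be one of $t,\dots,t+m-1$, it is
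therefore necessary that $t-2<i/d<t+m$, and sufficient that $t\le i/d\le t+m-2$. The count
lies between $d(m-2)-1$ and $d(m+2)+1$, so it differs from $md$ by at most $2$.

Now let $\eta>0$. Write $\|y\|$ for the distance from $y$ to $\Z$. If $q\ge1$ is an integer
and $r$ is the integer closest to $q\varphi$, then
\[
 (r-q\varphi)(r-q\varphi+q\sqrt5)=r^2-rq-q^2
\]
is a nonzero integer, and the second factor has magnitude at most $3q$. Hence
$\|q\varphi\|\ge1/(3q)$.

If exactly one of $t_j$ and $t+j$ lies in $W_d$, then some window $i$ has an endpoint within
$\eta$ of $t+j$. Such an index satisfies
\[
 \|i\varphi-t\|\le\eta,\qquad t-2-\eta<i/d<t+m+\eta.
\]
By the first condition, two such indices differ by at least $1/(6\eta)$. By the second, they
all lie in an interval of length at most $(m+3)/2$. So there are at most
$1+3\eta(m+3)\le2+3m\eta$ of them. A window has two endpoints, and each is within $\eta$ of at
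most one $t+j$. The perturbation thus changes the count by at most $4+6m\eta$.
\end{proof}

The next lemma and faithfulness are the only properties of window addition that the main
theorem uses.

\begin{lemma}\label{lem:prog}
Let $x\in\F$, $s\in\R$, $J,M>0$ and $h=4uM$. Set $w=\min\{1,9J/|x|\}$ if $x\ne0$, and $w=0$ if
$x=0$. If $a_0,\dots,a_{m-1}\in\F$ satisfy
\[
 |a_j-(s+jx)|\le J,\qquad |a_j+x|\le2M,
\]
then
\[
 \Big|\sum_{j=0}^{m-1}\eps(a_j,x)\Big|\le h(36+mw).
\]
\end{lemma}

\begin{proof}
Each term has magnitude at most $h$, and it vanishes if $x=0$ or $a_j+x=0$. We may therefore
assume that $x\neq 0$ and $\eta:=J/|x|<1/9$. Then the sequence $a_j$ is strictly monotone, with
gaps of at least $7|x|/9$.

Fix a binade $I$ with spacing $g$, and consider the $m_I$ indices for which $a_j+x\in I$. They
are consecutive. Since $\oplus$ commutes with negation, we may suppose that
$I=[2^e,2^{e+1})$. Call such an index \emph{regular} if $a_j>\max\{2^e,|x|\}$. For the other
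indices, $a_j$ lies in
\[
 \big[\,2^e-|x|,\ \max\{2^e,|x|\}\,\big].
\]
This interval has length at most $2|x|$. So there are at most three such indices, and together
they contribute at most $3g$.

The regular indices are also consecutive. For each of them $a_j$ is a multiple of $g$, so
$a_j+x\equiv x\pmod g$. Either all these additions are exact, or \eqref{eq:errorform} holds for
all of them with the same $d$ and the same sign. The numbers $a_j/|x|+\gamma(x)$ are within
$\eta$ of a progression with step $1$ or $-1$. Lemma~\ref{lem:count}, with the order reversed
in the second case, bounds the magnitude of their total error by $g(6+6m_I\eta)$.

The binade thus contributes at most $g(9+6m_I\eta)$. Each binade that meets $[-2M,2M]$ has
$g\le h$, and the spacings of all these binades add up to at most $4h$. Summing over them gives
$36h+6m\eta h$.
\end{proof}

We first apply this to constant vectors. The division into blocks in the proof will be used
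again in Section~\ref{sec:prob}.

\begin{theorem}\label{thm:constant}
If $x_1=\dots=x_n=x\ne0$ and $4nu\le1$, then
\[
 \left|\frac{\hat z_n-z_n}{z_n}\right|\le C(u+n^2u^2).
\]
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:prog}, take $M=n|x|$ and $J=72h$, so that $w\le2592\,nu$. Divide the
additions into blocks of $\ell=\lfloor36/w\rfloor\ge35/w$ steps, with the last block possibly
shorter. Let $s$ be the computed sum at the start of a block, and let $a_j$ be the computed sum
$j$ steps later. If $|a_j-(s+jx)|\le J$ for all $j<m$, where step $m$ is still in the block,
then \eqref{eq:apriori} and Lemma~\ref{lem:prog} give
\[
 |a_m-(s+mx)|\le h(36+\ell w)\le J.
\]
By induction, each block contributes an error of at most $J=288u|z_n|$. There are at most
$1+n/\ell\le1+75n^2u$ blocks.
\end{proof}

\section{Background Information}\label{sec:background}

We need three standard concentration inequalities. In each of them $\lambda>0$.

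\begin{lemma}[Maximal Azuma--Hoeffding inequality \cite{Hoeffding,McDiarmid}]\label{lem:azuma}
Let $Y_1,\dots,Y_\ell$ be adapted to a filtration. Suppose that, conditional on the past, each
$Y_k$ has mean zero and lies in an interval of length $B$. Then with probability at least
$1-e^{-\lambda}$,
\[
 \max_{k\le\ell}\,(Y_1+\dots+Y_k)\le B\sqrt{\ell\lambda/2}.
\]
\end{lemma}

\begin{lemma}[Sampling without replacement {\cite[Section 6]{Hoeffding}}]\label{lem:sample}
Let a finite list of numbers lie in an interval of length $B$ and have mean $\mu$. Choose $k$
of its entries uniformly without replacement. With probability at least $1-e^{-\lambda}$,
their mean is at most $\mu+B\sqrt{\lambda/(2k)}$.
\end{lemma}

Changing signs gives the corresponding lower bounds in both lemmas.

\begin{lemma}[Bernstein's inequality {\cite[Theorem 2.10]{BLM}}]\label{lem:bernstein}
Let $Y$ be a finite sum of independent random variables $Y_m$ with $|Y_m|\le b$ and
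$\sum_m\E[Y_m^2]\le v$. Then with probability at least $1-2e^{-\lambda}$,
\[
 |Y-\E[Y]|\le\sqrt{2v\lambda}+b\lambda.
\]
\end{lemma}

\section{Probabilistic Bounds}\label{sec:prob}

The errors of window addition do not form a martingale difference sequence. For a constant
vector they are not random at all. We obtain martingales in another way, by reading a random
permutation from both ends.

\subsection{From progressions to permutations}

\begin{lemma}\label{lem:transfer}
Let $s_0,\xi_1,\dots,\xi_\ell\in\R$, and suppose that the subset sums of the $\xi_i$ take at
most $N$ distinct values. Let $B>0$, and let $f_1,\dots,f_\ell:\R\to\R$ satisfy
\begin{equation}\label{eq:hyp}
 \sum_{j=0}^{m-1}f_i(s+j\xi_i)\le B\qquad
 \text{for all } s\in\R \text{ and } 1\le i,m\le\ell.
\end{equation}
Let $\pi$ be a uniformly random permutation of $1,\dots,\ell$, and set
$S_k=s_0+\xi_{\pi(1)}+\dots+\xi_{\pi(k)}$. If $\lambda\ge1$, then with probability at least
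$1-2\ell Ne^{-\lambda}$,
\[
 \sum_{k=1}^{\ell}f_{\pi(k)}(S_{k-1})\le7B\sqrt{\ell\lambda}.
\]
\end{lemma}

\begin{proof}
Define the potentials
\[
 P_i(s)=\sup_{m\ge0}\ \sum_{j=0}^{m-1}\big(f_i(s+j\xi_i)-B/\ell\big).
\]
The empty sum shows that $P_i\ge0$. Cutting a sum into pieces of at most $\ell$ terms bounds it
by $\lceil m/\ell\rceil B-mB/\ell$, so $P_i\le B$. Separating the first term of the sum gives
\begin{equation}\label{eq:potential}
 f_i(s)\le B/\ell+P_i(s)-P_i(s+\xi_i).
\end{equation}

Let $A_k=\{\pi(1),\dots,\pi(k)\}$, and define
\[
 \alpha_k=\frac1{\ell-k}\sum_{i\notin A_k}P_i(S_k)\quad(0\le k<\ell),\qquad
 \beta_k=\frac1k\sum_{i\in A_k}P_i(S_k)\quad(1\le k\le\ell).
\]
Summing \eqref{eq:potential} along the path and using $\alpha_0-\beta_\ell\le B$, we get
\begin{equation}\label{eq:split}
\begin{split}
 \sum_{k=1}^\ell f_{\pi(k)}(S_{k-1})\le2B
 &+\sum_{k=1}^\ell\big(P_{\pi(k)}(S_{k-1})-\alpha_{k-1}\big)\\
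 &+\sum_{k=1}^\ell\big(\beta_k-P_{\pi(k)}(S_k)\big)
 +\sum_{k=1}^{\ell-1}(\alpha_k-\beta_k).
\end{split}
\end{equation}

Given $\pi(1),\dots,\pi(k-1)$, the value $S_{k-1}$ is known and $\pi(k)$ is uniform on the
complement of $A_{k-1}$. The first sum on the right is therefore a martingale. Given
$\pi(k+1),\dots,\pi(\ell)$, the set $A_k$ is known, hence so is $S_k$, and $\pi(k)$ is uniform
on $A_k$. The second sum is therefore a martingale when read from $k=\ell$ down to $k=1$. By
Lemma~\ref{lem:azuma}, each of these two sums is at most $B\sqrt{\ell\lambda/2}$, except with
probability $e^{-\lambda}$.

For the third sum, fix $1\le k<\ell$ and one of the at most $N$ numbers $s$ that $S_k$ can
equal. Both $A_k$ and its complement are uniformly random sets of their sizes. We apply
Lemma~\ref{lem:sample} twice to the fixed list $P_1(s),\dots,P_\ell(s)$. Except with
probability $2e^{-\lambda}$,
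\[
 \frac1{\ell-k}\sum_{i\notin A_k}P_i(s)-\frac1k\sum_{i\in A_k}P_i(s)
 \le B\sqrt{\frac\lambda2}\left(\frac1{\sqrt{\ell-k}}+\frac1{\sqrt k}\right).
\]
After a union bound over $k$ and $s$, we may substitute $s=S_k$. Since
$\sum_{k=1}^{\ell-1}k^{-1/2}\le2\sqrt\ell$, the third sum is at most $4B\sqrt{\ell\lambda/2}$.

The total failure probability is at most
$(2+2(\ell-1)N)e^{-\lambda}\le2\ell Ne^{-\lambda}$. Outside the failure events, the right side
of \eqref{eq:split} is at most $2B+6B\sqrt{\ell\lambda/2}\le7B\sqrt{\ell\lambda}$.
\end{proof}

\subsection{Arbitrary data in random order}

Lemma~\ref{lem:transfer} cannot be applied to the computed sums directly. Its proof uses the
fact that $S_k$ depends only on the set $A_k$, and this is false for $\hat z_k$. We apply it to
a nearby exact path instead, and restart that path before the computed sums drift too far from
it.

In the next theorem and its first corollary, the quantities in Table~\ref{tab:sums} refer to
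the reordered vector $(x_{\pi(1)},\dots,x_{\pi(n)})$.

\begin{theorem}\label{thm:main}
Let $x\in\F^n$ with $4nu\le1$, and let $\pi$ be a uniformly random permutation. Fix $M,\tau>0$
and $0<\delta<1$, and set $L=\ln\frac1{u\delta}$. Outside an event of probability at most
$\delta$, the condition $\max_k|z_k|\le M$ implies
\begin{equation}\label{eq:main}
 \emax\le CuM\Bigg(\tau+\frac{nL}{\tau}
 +\sum_{x_i\ne0}\min\Big\{1,\frac{\tau uM}{|x_i|}\Big\}\Bigg).
\end{equation}
\end{theorem}

\begin{proof}
Set $h=4uM$. Since $u\le1/4$, we have $L\ge1$. By \eqref{eq:apriori}, the condition
$\max_k|z_k|\le M$ implies $\emax\le nh$, which proves the claim if $\tau<1$. So let
$\tau\ge1$. We may also assume $|x_i|\le2M$ for all $i$, since otherwise no order satisfies the
condition.

\emph{Step 1: Discretization.}
Let $\xi_i$ be a multiple of $h/n$ closest to $x_i$, so that $|\xi_i-x_i|\le h/(2n)$. The
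subset sums of the $\xi_i$ are multiples of $h/n$ in an interval of length at most $2nM+h/2$.
Their number is at most
\[
 \frac{n^2}{2u}+\frac n2+1\le N:=\frac{n^2}{u}.
\]

\emph{Step 2: Envelopes for the errors.}
Set $J=2\tau h$. Let $w_i=\min\{1,9J/|x_i|\}$, with $w_i=0$ if $x_i=0$, and let
$\Omega=\sum_iw_i$. Call $a\in\F$ \emph{admissible} for $(i,s)$ if
\[
 |a-s|\le(\tau+\tfrac12)h\qquad\text{and}\qquad|a+x_i|\le2M.
\]
For $\sigma\in\{-1,1\}$, let $G_i^\sigma(s)$ be the supremum of $\sigma\eps(a,x_i)$ over all
admissible $a$. If there is no admissible $a$, set $G_i^\sigma(s)=-nh$. In either case
$G_i^\sigma(s)\le h$.

We claim that $f_i^\sigma=G_i^\sigma-hw_i$ satisfies the inequality in \eqref{eq:hyp} with
$B=36h$, for all $s$ and all $m\le n$. If one of the points $s+j\xi_i$ has no admissible
number, the sum is negative. Otherwise, choose any admissible $a_j$ for each $(i,s+j\xi_i)$.
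Then
\[
 |a_j-(s+jx_i)|\le(\tau+\tfrac12)h+\tfrac12h\le J,
\]
so Lemma~\ref{lem:prog} gives $\sum_j\sigma\eps(a_j,x_i)\le h(36+mw_i)$. Taking the supremum
over the $a_j$ proves the claim.

\emph{Step 3: Blocks.}
Set $\lambda=5L$, and define $\ell_*$ by
\begin{equation}\label{eq:ell}
 \frac1{\ell_*}=\frac{506^2\lambda}{\tau^2}+\frac{2\Omega}{n\tau}.
\end{equation}
We will prove that, under the condition and with the probability in the theorem,
\begin{equation}\label{eq:goal}
 \emax\le\tau h\Big(1+\frac{2n}{\ell_*}\Big)
 =h\Big(\tau+\frac{2\cdot506^2\,n\lambda}{\tau}+4\Omega\Big).
\end{equation}
This implies \eqref{eq:main}, because $w_i\le72\min\{1,\tau uM/|x_i|\}$ for $x_i\neq0$. If
$\ell_*<1$, then \eqref{eq:goal} follows from $\emax\le nh$. Otherwise, let
$\ell=\lfloor\ell_*\rfloor\ge\ell_*/2$, and divide the positions $1,\dots,n$ into consecutive
blocks of length $\ell$, with the last one possibly shorter.

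\emph{Step 4: A good event.}
Consider the block that starts at position $k_0+1$. Its reference path is
\[
 S_r=\hat z_{k_0}+\xi_{\pi(k_0+1)}+\dots+\xi_{\pi(r)},\qquad r\ge k_0.
\]
Fix a position $k$ in this block, and let $A=\{\pi(k_0+1),\dots,\pi(k)\}$. Conditional on
$\pi(1),\dots,\pi(k_0)$ and on the set $A$, the value $\hat z_{k_0}$ is fixed and the order of
$A$ is uniform. Apply Lemma~\ref{lem:transfer} to the indices in $A$, once for each sign.
Except with probability $4nNe^{-\lambda}$,
\[
 \sum_{r=k_0+1}^kf^\sigma_{\pi(r)}(S_{r-1})\le252\,h\sqrt{\ell\lambda},\qquad\sigma=\pm1.
\]
Without the conditioning, $A$ is a uniformly random set of size $k-k_0\le\ell$. By
Lemma~\ref{lem:sample}, except with probability $e^{-\lambda}$,
\[
 \sum_{i\in A}w_i\le\frac{\ell\Omega}n+\sqrt{\ell\lambda}.
\]
Together with \eqref{eq:ell}, these bounds give
\begin{equation}\label{eq:good}
 \sum_{r=k_0+1}^kG^\sigma_{\pi(r)}(S_{r-1})
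 \le h\Big(253\sqrt{\ell\lambda}+\frac{\ell\Omega}n\Big)\le\tau h,\qquad\sigma=\pm1.
\end{equation}
The probability that \eqref{eq:good} fails for some position $k\le n$ is at most
\[
 n(4nN+1)e^{-\lambda}\le\frac{5n^4}{u}\,(u\delta)^5\le\delta.
\]

\emph{Step 5: The computed sums follow the reference path.}
Suppose that \eqref{eq:good} holds for all positions and that $\max_k|z_k|\le M$. Within a
block, let $D_k=\eps_{k_0+1}+\dots+\eps_k$, with $D_{k_0}=0$. We show by induction that
$|D_k|\le\tau h$. If this holds for $k_0,\dots,k-1$, then
\[
 |\hat z_{r-1}-S_{r-1}|\le|D_{r-1}|+\tfrac12h\le(\tau+\tfrac12)h,\qquad k_0<r\le k.
\]
By this and \eqref{eq:apriori}, $\hat z_{r-1}$ is admissible for $(\pi(r),S_{r-1})$. Hence
$\sigma\eps_r\le G^\sigma_{\pi(r)}(S_{r-1})$, and \eqref{eq:good} gives $\sigma D_k\le\tau h$
for both signs. This completes the induction. There are at most $1+2n/\ell_*$ blocks, so
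\eqref{eq:goal} follows.
\end{proof}

With $\tau=\sqrt{nL}$, the first two terms in \eqref{eq:main} contribute $O(uM\sqrt{nL})$. The
last term contributes at most $Cu^2M^2\sqrt{nL}\sum_{x_i\ne0}1/|x_i|$, so it carries a second
factor of $u$. It also charges at most $CuM$ to any one summand. Up to $\sqrt{nL}$ summands can
therefore be arbitrarily small without changing the order of the bound.

\begin{corollary}\label{cor:main}
Let $x\in\F^n$ with $4nu\le1$, let $0<\delta<1$, and set
$\kappa=u\|x\|_1\sum_{x_i\ne0}1/|x_i|$. For all but a fraction $\delta$ of the $n!$ orders,
\begin{equation}\label{eq:cor}
 \emax\le Cu\|x\|_1\sqrt{n(1+\kappa)\ln\frac1{u\delta}}.
\end{equation}
If $x_1,\dots,x_n$ are instead independent and identically distributed, with any distribution
on $\F$, then \eqref{eq:cor} holds with probability at least $1-\delta$ in the given order.
\end{corollary}

\begin{proof}
We may assume $x\ne0$. Take $M=\|x\|_1$, so that the condition in Theorem~\ref{thm:main} always
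holds. The expression in parentheses in \eqref{eq:main} is at most $\tau(1+\kappa)+nL/\tau$.
Choose $\tau=\sqrt{nL/(1+\kappa)}$. For the second statement, condition on the multiset of
values. This fixes $\|x\|_1$ and $\kappa$ and leaves the order uniformly random.
\end{proof}

If $z_n\neq0$, division by $|z_n|$ gives a bound for the relative error. If the nonzero
magnitudes are within a factor $K$ of one another, then $\kappa\le Kn^2u$. For such data of one
sign, the relative error is at most
\begin{equation}\label{eq:flat}
 C\sqrt L\,\Big(\sqrt n\,u+\sqrt K\,(nu)^{3/2}\Big).
\end{equation}

The parameter $M$ lets us use cancellation in the data. Higham and Mary \cite{HM2020} show,
under their model for the roundoff errors, that the error for bounded data with mean $\mu$ is
of order $(|\mu|n^{3/2}+n)u$. The next bound has this form, up to logarithms, when $nuM\le1$.

\begin{corollary}\label{cor:mean}
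Let $4nu\le1$ and $0<\delta<1$. Let $x_1,\dots,x_n\in\F$ be independent and identically
distributed with mean $\mu$, and suppose that $|x_k|\in\{0\}\cup[1,K]$. Set
$M=n|\mu|+K\sqrt{2n\ln(4/\delta)}$. Then with probability at least $1-\delta$,
\[
 \emax\le CuM\sqrt{n(1+nuM)\ln\frac1{u\delta}}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:azuma}, $\max_k|z_k|\le M$ except with probability $\delta/2$. Conditional on
the multiset of values, apply Theorem~\ref{thm:main} with failure probability $\delta/2$ and
$\tau=\sqrt{nL/(1+nuM)}$. The sum in \eqref{eq:main} is at most $\tau nuM$, and halving $\delta$
at most doubles $L$.
\end{proof}

\subsection{Data with a density}

Our last upper bound goes beyond $n=1/u$, where the summands become smaller than the spacing of
the running sum. Here the offset table is used. Random tables appear only in the existence
proof, and one fixed table serves all the distributions and lengths in the statement. We write
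$\rn$ for rounding to nearest, with ties to even.

\begin{theorem}\label{thm:density}
There is an absolute constant $C$ such that, in every precision, all but a fraction $u$ of the
offset tables have the following property. Let $y_1,\dots,y_n$ be independent real random
variables whose densities vanish outside $[-1,1]$ and have total variation at most $V$ on $\R$.
Let $x_k=\rn(y_k)$ and $0<\delta<1$. If
\[
 \Theta:=C\sqrt n\,u\Big(V\sqrt p+\sqrt{\ln(2/\delta)}\Big)\le1,
\]
then $\emax\le n\Theta$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
\emph{Step 1: Choice of the table.}
Let $\mathcal A=\{a\in\F:1<|a|\le1/(pu^2)\}$, and define
\[
 \Psi_a(y)=\int_{-1}^y\eps(a,\rn(v))\,dv.
\]
We show that, for an absolute constant $C_1$, all but a fraction $u$ of the tables satisfy
\begin{equation}\label{eq:table}
 |\Psi_a(y)|\le C_1u\sqrt{p|a|}\qquad\text{for all }a\in\mathcal A,\ y\in[-1,1].
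\end{equation}

Choose the entries of $\gamma$ independently and uniformly. Fix $a\in\mathcal A$ and $y$, and
set $h=4u|a|$. Then $puh\le4$, and so $uh\le2$. Let $x\in\F$ with $|x|\le1$ and $a+x\notin\F$.
In Definition~\ref{def:add} we have $g\le h$. We also have $gd\le|x|\le1$, because $a\in\F$.
Lemma~\ref{lem:count}, with $m=2^p$ and $\eta=0$, shows that the probability of returning
$y_{\rm far}$ is within $6u$ of $d$. By \eqref{eq:errorform},
\[
 |\E[\eps(a,x)]|\le6uh,\qquad
 \E[\eps(a,x)^2]\le g^2(d+6u)\le h+6uh^2\le13h.
\]
The resulting bounds $6uh$ and $13h$ also hold when $a+x\in\F$.

Let $\omega_x$ be the length of $\{v\in[-1,y]:\rn(v)=x\}$. Then $\omega_x\le2u|x|$ and
$\sum_x\omega_x\le2$. For each significand $m$, let $Y_m$ be the sum of $\omega_x\eps(a,x)$
over all $x\in[-1,1]$ with that significand. The weights in this sum total at most $8u$, by a
geometric series. Each $Y_m$ depends on its own table entry, so the $Y_m$ are independent, and
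their sum is $\Psi_a(y)$. Using the Cauchy--Schwarz inequality for the second moments, we get
\[
 |Y_m|\le8uh,\qquad\sum_m\E[Y_m^2]\le8u\cdot2\cdot13h=208uh,\qquad
 |\E[\Psi_a(y)]|\le12uh.
\]
Lemma~\ref{lem:bernstein} with $\lambda=5p$ shows that, except with probability $2e^{-5p}$,
\[
 |\Psi_a(y)|\le12uh+\sqrt{2080\,puh}+40\,puh.
\]

There are at most $2p2^p$ choices of $a$, and at most $3\cdot2^p$ multiples $y$ of $u$ in
$[-1,1]$. The bound holds for all these pairs except with probability
$12p4^pe^{-5p}\le2^{-p}$. Since $\Psi_a$ is Lipschitz with constant $h$, the bound extends to
every $y$ at an extra cost of $uh$. Finally, $puh\le2\sqrt{puh}=4u\sqrt{p|a|}$, which gives
\eqref{eq:table}.

\emph{Step 2: Summation.}
Fix a table that satisfies \eqref{eq:table}. From now on, only the data are random. A density
supported in $[-1,1]$ has total variation at least $1$, so $V\ge1$. If $C\ge2$, the assumption
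$\Theta\le1$ then implies $2n\le1/(pu^2)$.

For $a\in\mathcal A$, integration by parts gives
\[
 |\E[\eps(a,x_k)]|\le V\max_{|y|\le1}|\Psi_a(y)|.
\]
For $|a|\le1$ we have $|\eps(a,x_k)|\le4u$. Hence there is an absolute constant $C_2$ such that
every $a\in\F$ with $|a|\le2n$ satisfies
\[
 |\E[\eps(a,x_k)]|\le C_2Vu\sqrt{pn},\qquad|\eps(a,x_k)|\le6un.
\]

Let $\eps_k'=\eps_k$ if $|\hat z_{k-1}|\le2n$, and let $\eps_k'=0$ otherwise. Subtract from
$\eps_k'$ its conditional mean given $x_1,\dots,x_{k-1}$, and apply Lemma~\ref{lem:azuma} with
both signs. With probability at least $1-\delta$,
\[
 \max_{k\le n}|\eps_1'+\dots+\eps_k'|
 \le nC_2Vu\sqrt{pn}+12un\sqrt{\tfrac n2\ln(2/\delta)}\le n\Theta\le n,
\]
provided that $C$ is large enough. Since $|z_k|\le n$, induction shows that on this event
$|\hat z_k|\le2n$ and $\eps_k'=\eps_k$ for all $k$.
\end{proof}

\section{Test Problems}\label{sec:tests}

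We do not report numerical experiments. We consider instead test problems whose outcome can be
proved.

\subsection{Uniform data}
Let the data be drawn uniformly from $[0,1]$ and rounded to nearest, as in the failed
experiment of \cite{Rhyne}. For large $n$ the exact sum is close to $n/2$ with high
probability. Rounding to nearest is monotone and $\rn(2^p+1)=2^p$, so its computed sum never
exceeds $1/u$. Its relative error therefore tends to one as $nu\to\infty$.

For window addition, Theorem~\ref{thm:density} applies with $V=2$. With a suitable table and
fixed $\delta$, the relative error is $O(\sqrt{np}\,u)$. At $n=u^{-3/2}$, for example, it tends
to zero as $p$ grows, while the relative error for rounding to nearest tends to one.

\subsection{Lower bounds}
The next result shows that the main features of Theorem~\ref{thm:main} are forced. It also
explains why window addition inspects the leading bits of the running sum.

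Call a faithful addition \emph{$r$-local} if, whenever $|a|>|b|$ and $a$ and $a+b$ lie in the
same binade, its error depends only on $b$, on that binade, and on the last $r$ bits of the
significand of $a$. All IEEE rounding modes are $1$-local. So is any rule that compares the
discarded bits with a hash of the smaller operand.

\begin{theorem}\label{thm:lower}
Let $\oplus$ be any faithful addition, and let $n$ be a power of two with $32\le n\le1/(4u)$.
\begin{enumerate}
\item[(a)] Some vector with entries in $[1,2]$, summed in a fixed order, has
$\emax\ge n^2u/64$.
\item[(b)] For some distribution on $\F\cap[1,2]$, independent summands give
$\E[(\hat z_n-z_n)^2]\ge n^3u^2/192$.
\item[(c)] The vector $(1,u,\dots,u)$, summed in random order, has $\emax\ge nu/8$ with
probability at least $1/2$.
\item[(d)] If $\oplus$ is $r$-local and $n\ge2^{r+5}$, then some constant vector with entries
in $[1,2]$ has $\emax\ge2^{-r-6}n^2u$.
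\end{enumerate}
\end{theorem}

Parts (a) and (c) give errors of the worst-case order $nu\|x\|_1$. So neither the random order
nor the term for small summands can be removed. By (b), the factor $\sqrt n$ cannot be improved.

\begin{proof}
If the errors of some consecutive steps add up to $D$, then $\emax\ge|D|/2$. Let $g=nu$, which
is the spacing of $I=[n/2,n)$. All positive integers up to $n$ belong to $\F$.

In (a), (b) and (d), the summands lie in $[1,1+g]$. While $\hat z_{k-1}<n/2$, faithfulness gives
$\lfloor\hat z_{k-1}\rfloor+1\le\hat z_k\le n/2+2$. So the computed sum enters $I$ within $n/2$
steps, at a value of at most $n/2+2$. Call the next $n/8$ additions the \emph{test steps}. Each
of them increases the computed sum by $1$ or by $1+g$, and the sum stays in $I$.

(a) Begin with all summands equal to $1+g/2$. Each test step has error $\pm g/2$, and one sign
occurs at least $n/16$ times. In each test step with the other sign, replace the summand by the
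computed increment. That step becomes exact, and no computed sum changes. The errors of the
test steps now add up to at least $ng/32$ in magnitude.

(b) Take the uniform distribution on $\{1,1+g/2,1+g\}$. Conditional on all the computed sums,
the summands are still independent, because each is constrained only by its own equation
$\hat z_{k-1}\oplus x_k=\hat z_k$. In a test step, exactly two of the three values give the
same result, and they differ by $g/2$. With probability $2/3$ the summand is one of these two,
and then its conditional variance is $g^2/16$. Hence
\[
 \E[(\hat z_n-z_n)^2]\ge\E\big[\operatorname{Var}(z_n\mid\hat z_1,\dots,\hat z_n)\big]
 \ge\frac n8\cdot\frac23\cdot\frac{g^2}{16}.
\]

(c) With probability $1/2$, the entry $1$ is followed by at least $n/2$ copies of $u$. From the
addition of $1$ onward, the computed sum lies in $[1,3/2]$. Each later step either increases it
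by $2u$, with error $u$, or leaves it unchanged, with error $-u$. Since $\oplus$ is a function,
a step of the second kind repeats forever. So at least $n/4$ consecutive steps have the same
error.

(d) Take all summands equal to $1+2^{-r-1}g$, which belongs to $\F$. In a test step, the last
$r$ bits of the computed sum determine both the error and the last $r$ bits of the next sum.
After fewer than $2^r$ test steps these bits are periodic, with a period $q\le2^r$. At least
$n/8-2^{r+1}\ge n/16$ consecutive test steps therefore make up complete periods. If $i$ steps in
a period round upward, the mean error per step is $g(i/q-2^{-r-1})$. This has magnitude at least
$2^{-r-1}g$, whether $i=0$ or $i\ge1$.
\end{proof}

\section{Conclusion and Future Work}

A square-root error bound does not require random roundoff errors. For $4nu\le1$, one fixed
function of two operands satisfies \eqref{eq:cor} for most orders of every vector. This is the
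square-root rule, up to a logarithm, whenever $\kappa$ is bounded. With a suitable fixed table,
the same function avoids stagnation for the data with densities in Theorem~\ref{thm:density}.
The failure observed in \cite{Rhyne} thus comes from rounding to nearest, and it can be removed
without giving up determinism.

\paragraph{Issues}
For arbitrary data of one sign and comparable magnitude, the second term in \eqref{eq:flat}
takes over when $n$ exceeds $u^{-1/2}$. Theorem~\ref{thm:lower} does not show that this term is
necessary. We do not know whether some faithful addition satisfies a square-root bound for all
such data in random order, for $n$ up to order $1/u$.

The constants in our proofs are large, so the bounds describe rates of growth and are not
useful numerical estimates in half precision. Window addition is also more expensive than IEEE
addition, and it is not monotone. In the example of Section~\ref{sec:fpa},
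$22\oplus2.5=26$ but $22\oplus2.75=24$. When extra storage is available, compensated or pairwise
summation remains the practical choice. Any cheaper faithful addition that satisfies
Lemma~\ref{lem:prog}, with any fixed constants, would inherit Theorem~\ref{thm:main}. Finding
such a rule, and finding an explicit table for Theorem~\ref{thm:density}, are natural next
steps.

\end{document}
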